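# A Contraction Proof of the Switch Point Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Switch Point Algorithm of Aghaee and Hager rests on one formula: the derivative of the objective with respect to a switch point is the jump in the Hamiltonian there. A short proof is given for initial-value problems with distinct switch points. The assumptions are weaker than the original ones. Each piece of the dynamics and its state Jacobian are continuous near the trajectory, on a slightly enlarged time interval, and the objective is differentiable at the terminal state. The fundamental matrix of the costate equation is used as an integrating factor. The perturbed state equation then becomes a fixed point problem whose contraction constant tends to zero with the perturbation. This one estimate shows that the perturbed state exists and that the first iterate, which yields the Hamiltonian jump, is exact to first order. Gronwall's inequality, continuation arguments, and theorems on the dependence of solutions on their data are not needed. Under the same kind of regularity, the argument also gives the derivatives with respect to the initial costate and the terminal time.

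## 1. Introduction

Consider the control problem

$$
\min\ C(x(T))\quad\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in\mathcal U(t), \tag{1.1}
$$

with state $x(t)\in\mathbb R^n$. Suppose that the control consists of bang-bang and singular arcs which meet at times $0<s_1<\dots<s_k<T$. Aghaee and Hager [1] distinguish two situations.

* **Case 1.** On each arc $(s_j,s_{j+1})$, the control is a known function $\phi_j(x,t)$.
* **Case 2.** On at least one arc, $\phi_j$ also involves the costate.

In Case 1, the vector $s=(s_1,\dots,s_k)$ determines the state, so the objective is a function $C(s)$. The main theorem of [1], Theorem 2.4, states that under suitable regularity

$$
\frac{\partial C}{\partial s_j}(s)=H_{j-1}(x(s_j),p(s_j),s_j)-H_j(x(s_j),p(s_j),s_j), \tag{1.2}
$$

where $H_j$ is the Hamiltonian on arc $j$ and $p$ is the costate of the closed-loop system. The formula is also known in the theory of switched systems; see Egerstedt, Wardi, and Axelsson [4], and Rüffler and Hante [10] for semilinear evolutions. Our contribution is a simpler proof.

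We first recall the existing approaches. The proof in [1] begins with three preliminary results. It expands two trajectories in Taylor series and introduces the solution of a variational equation. Gronwall's inequality is then applied to the change in the state, to the variational solution, and to their difference, and an integration by parts brings in the costate. Hager [5] follows the same plan for boundary-value problems.

A second approach goes back to the needle variations of Pontryagin et al. [7]; Dmitruk and Osmolovskii [3, Lemmas 1 and 2] give a compact account. The computation is brief, but it takes as known that the perturbed solution exists on $[0,T]$ and depends differentiably on its initial value. Those facts contain the analytic difficulty of (1.2).

The shortest self-contained route known to us, and the closest to ours, is Rozonoer's increment method [9]. One differentiates $p(t)e(t)$, where $e$ is the change in the state, and so avoids the variational equation. That argument has two stages. First, Gronwall's inequality and a continuation argument show that $e$ exists on $[0,T]$ and is no larger in order than the perturbation. Second, the linearization remainder is estimated.

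The proof given here removes the first stage. We multiply $e$ by the whole fundamental matrix $P$ of the costate equation, instead of by the single row vector $p$. Since $P$ is invertible, the resulting identity determines $e$, and the remainder estimate says that this identity is a contraction. Existence, stability, and the first-order expansion thus come from the same inequality.

The tools are classical. Variation of constants followed by a contraction is the Lyapunov–Perron device of stability theory, and it amounts to Newton's method with a frozen Jacobian, as in the usual proof of the inverse function theorem. Robbin [8] obtained existence and smooth dependence for differential equations together from the implicit function theorem. A finite-dimensional Newton-type result is used in [5, Prop. 2.1] to meet the boundary conditions, in addition to the Gronwall estimates.

Section 2 contains the entire proof of (1.2). Sections 3 and 4, which are not needed for that proof, treat Case 2 and a free terminal time.

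**Notation and Terminology.** We set $s_0=0$ and $s_{k+1}=T$, and call $s$ *valid* if $s_0<s_1<\dots<s_{k+1}$. The symbol $\|\cdot\|$ denotes a norm on $\mathbb R^n$ and the induced matrix norm, $\|\cdot\|_\infty$ is the maximum norm over time, and $\mathcal B_\rho(c)$ is the closed ball with center $c$ and radius $\rho$. Costates and gradients are row vectors. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere.

Besides calculus, three textbook facts are used (see [2] for the first two). A linear initial-value problem with piecewise continuous coefficients has exactly one solution. A solution of a nonlinear initial-value problem is unique if the dynamics is Lipschitz in the state near its graph. A contraction of a closed ball in a Banach space into itself has a fixed point.

## 2. Switch Point Derivative in Case 1

With $f_j(x,t)=f(x,\phi_j(x,t))$, the state solves

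$$
\dot x(t)=F(x(t),t),\quad x(0)=x_0,\qquad F(\cdot,t)=f_j(\cdot,t)\ \text{ for } t\in(s_j,s_{j+1}),\ \ 0\le j\le k. \tag{2.1}
$$

The Hamiltonian on arc $j$ is $H_j(x,p,t)=p\,f_j(x,t)$, and the costate is defined by

$$
\dot p(t)=-p(t)A(t),\quad p(T)=\nabla C(x(T)),\qquad\text{where } A(t)=\nabla_xF(x(t),t). \tag{2.2}
$$

**Tube Regularity.** Problem (2.1) has a solution $x$, and there are $\rho>0$ and points $s_j^-\in(s_{j-1},s_j)$, $s_j^+\in(s_j,s_{j+1})$, $1\le j\le k$, such that $f_j$ and $\nabla_xf_j$ are continuous on the compact tube

$$
\mathcal T_j=\{(\chi,t): t\in[s_j^-,s_{j+1}^+],\ \chi\in\mathcal B_\rho(x(t))\},\qquad 0\le j\le k.
$$

Here $s_0^-=0$ and $s_{k+1}^+=T$.

**Theorem 2.1.** *Let $s$ be valid, let Tube Regularity hold, and let $C$ be differentiable at $x(T)$. Then (2.1) has a unique solution for every vector of switch points near $s$. The objective, as a function of that vector, is differentiable at $s$, and (1.2) holds for $1\le j\le k$.*

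**Remark 2.1.** This statement contains [1, Thm. 2.4]. The State Regularity assumption of [1] uses the same tubes, and also asks for differentiability in $t$ and a Lipschitz Jacobian. The theorem in [1] further assumes that $\nabla C$ is Lipschitz near $x(T)$.

*Proof.* Let $P$ be the $n\times n$ matrix solution of

$$
\dot P=-PA,\quad P(T)=I,\qquad\text{so that}\qquad p(t)=\nabla C(x(T))P(t).
$$

Each $P(t)$ is invertible: if a row vector $c$ satisfies $cP(t)=0$ at one time, then $cP\equiv0$ by uniqueness, and $c=cP(T)=0$. By compactness, there is a constant $M\ge1$ that bounds $\|P(t)^{-1}P(\tau)\|$ on $[0,T]^2$, and bounds $\|f_j\|$ and $\|\nabla_xf_j\|$ on every $\mathcal T_j$. Let $\omega$ be a common modulus of continuity for the Jacobians $\nabla_xf_j$ on their tubes, so that $\omega(r)\to0$ as $r\to0$.

Let $F^+$ be the dynamics with switch points $s+\Delta s$, and put

$$
h=\sum_j|\Delta s_j|,\qquad r=4M^2h.
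$$

Take $h$ small enough that $r<\rho$, and that the closed intervals with endpoints $s_j$ and $s_j+\Delta s_j$ are disjoint and lie in $[s_j^-,s_j^+]$. Their union $J$ has length $h$, and $F^+=F$ at times outside $J$. For $\|\xi\|\le r$, define

$$
R(\xi,t)=F^+(x(t)+\xi,t)-F(x(t),t)-A(t)\xi .
$$

A function $x+e$ with $\|e\|_\infty\le r$ solves the perturbed problem exactly when $e(0)=0$ and $\dot e-Ae=R(e,t)$. Since $\frac{d}{dt}(Pe)=P(\dot e-Ae)$, this is the fixed point equation

$$
e=\Gamma(e),\qquad \Gamma(e)(t)=P(t)^{-1}\int_0^tP(\tau)R(e(\tau),\tau)\,d\tau . \tag{2.3}
$$

The Jacobian $\nabla_\xi R(\xi,t)=\nabla_xF^+(x(t)+\xi,t)-\nabla_xF(x(t),t)$ has norm at most $2M$ on $J$, and at most $\omega(r)$ outside $J$. Hence, for continuous $e$ and $\bar e$ in the ball $\|\cdot\|_\infty\le r$, the mean value inequality gives

$$
\|\Gamma(e)-\Gamma(\bar e)\|_\infty\le\epsilon\,\|e-\bar e\|_\infty,\qquad \epsilon=M\big(2Mh+T\omega(r)\big), \tag{2.4}
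$$

and $\epsilon\to0$ as $h\to0$. Also, $R(0,t)$ vanishes outside $J$ and has norm at most $2M$ on $J$, so $\|\Gamma(0)\|_\infty\le2M^2h=r/2$.

Once $\epsilon\le1/2$, the map $\Gamma$ is therefore a contraction of the ball into itself, and it has a fixed point $e$. Thus $x+e$ solves the perturbed problem. It is the only solution, because $r<\rho$ and $F^+$ is Lipschitz in the state within the tubes. Taking $\bar e=0$ in (2.4) gives

$$
\|e-\Gamma(0)\|_\infty\le\epsilon r=o(h). \tag{2.5}
$$

Between $s_j$ and $s_j+\Delta s_j$, the difference $F^+-F$ equals $f_{j-1}-f_j$ if $\Delta s_j>0$, and $f_j-f_{j-1}$ if $\Delta s_j<0$. For either sign, (2.5) at $t=T$ reads

$$
\begin{aligned}
e(T)&=\sum_{j=1}^k\int_{s_j}^{s_j+\Delta s_j}P(t)\big[f_{j-1}(x(t),t)-f_j(x(t),t)\big]\,dt+o(h)\\
&=\sum_{j=1}^k\Delta s_j\,P(s_j)\big[f_{j-1}(x(s_j),s_j)-f_j(x(s_j),s_j)\big]+o(h),
\end{aligned}\tag{2.6}
$$

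where the second line uses the continuity of the integrands. So the terminal state is differentiable at $s$. The chain rule and the identity $\nabla C(x(T))P(s_j)=p(s_j)$ now give (1.2). ∎

## 3. Derivatives in Case 2

In Case 2, the initial costate is one of the unknowns. To handle it, we first let the initial state in (2.1) vary.

**Lemma 3.1.** *Under the hypotheses of Theorem 2.1, the objective is differentiable as a function of $(s,x_0)$ at the given point, and its gradient with respect to $x_0$ is $p(0)$.*

*Proof.* In the proof of Theorem 2.1, take $h=\sum_j|\Delta s_j|+\|\Delta x_0\|$. The initial condition becomes $e(0)=\Delta x_0$, which adds $P(t)^{-1}P(0)\Delta x_0$ to $\Gamma(e)(t)$. This term does not involve $e$, and $J$ has length at most $h$, so (2.4) still holds. Moreover,

$$
\|\Gamma(0)\|_\infty\le2M^2\sum_j|\Delta s_j|+M\|\Delta x_0\|\le r/2 .
$$

Hence (2.5) holds, and (2.6) gains the term $P(0)\Delta x_0$. The chain rule completes the proof. ∎

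Now let $f_j(x,p,t)$ and $f_{jx}(x,p,t)$ denote $f(x,u)$ and $\nabla_xf(x,u)$ evaluated at $u=\phi_j(x,p,t)$. As in [1], the pair $(x,p)$ is integrated forward from $(x_0,p_0)$:

$$
\dot x=f_j(x,p,t),\qquad \dot p=-p\,f_{jx}(x,p,t),\qquad t\in(s_j,s_{j+1}). \tag{3.1}
$$

Define $\mathcal H_j=y_1f_j-p\,f_{jx}\,y_2^{\mathsf T}$, and let the row vector $y=(y_1,y_2)$ solve

$$
\dot y_1=-\nabla_x\mathcal H_j,\qquad \dot y_2=-\nabla_p\mathcal H_j\quad\text{on }(s_j,s_{j+1}),\qquad y(T)=(\nabla C(x(T)),0).
$$

**Corollary 3.2.** *Let $s$ be valid, let (3.1) satisfy Tube Regularity as a system in $\mathbb R^{2n}$, and let $C$ be differentiable at $x(T)$. Then the objective is differentiable at $(s,p_0)$, and*

$$
\frac{\partial C}{\partial s_j}=(\mathcal H_{j-1}-\mathcal H_j)(x(s_j),p(s_j),y(s_j),s_j),\qquad \frac{\partial C}{\partial p_0}=y_2(0).
$$

*Proof.* For the state $(x,p^{\mathsf T})$, the costate (2.2) is $y$ and the Hamiltonians are the $\mathcal H_j$. Apply Theorem 2.1 and Lemma 3.1. ∎

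## 4. Variable Terminal Time

When $T$ is free, time is rescaled to $[0,1]$ as in [1]. With the rescaled switch points held fixed, the state solves

$$
\dot x(\tau)=T\,F(x(\tau),\tau),\qquad x(0)=x_0, \tag{4.1}
$$

and the objective is $C(x(1))$. The formula below is that of [1, Thm. 4.1]. The statement there lists only Lipschitz continuity in the state, although its costate equation involves the Jacobian. Here we assume that the Jacobian is continuous.

**Theorem 4.1.** *Let the switch points be valid, let (4.1) with $T=\bar T>0$ satisfy Tube Regularity on $[0,1]$ with solution $x$, and let $C$ be differentiable at $x(1)$. If $\dot p=-\bar T\,p\,\nabla_xF(x,\tau)$ and $p(1)=\nabla C(x(1))$, then*

$$
\frac{dC}{dT}(\bar T)=\int_0^1p(\tau)F(x(\tau),\tau)\,d\tau .
$$

*Proof.* Set $A=\bar T\,\nabla_xF(x,\tau)$, and define $P$, $M$, and $\omega$ on $[0,1]$ as in Section 2. Put $h=|\Delta T|$ and $r=4M^2h$. Changing $\bar T$ to $\bar T+\Delta T$ leads to (2.3) with

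$$
R(\xi,\tau)=(\bar T+\Delta T)F(x(\tau)+\xi,\tau)-\bar TF(x(\tau),\tau)-A(\tau)\xi .
$$

Since $\|\nabla_\xi R\|\le Mh+\bar T\omega(r)$, inequality (2.4) holds with $\epsilon=M(Mh+\bar T\omega(r))$. Since $R(0,\tau)=\Delta T\,F(x(\tau),\tau)$, we have $\|\Gamma(0)\|_\infty\le M^2h\le r/2$. Hence the fixed point exists for small $h$, and (2.5) gives

$$
e(1)=\Delta T\int_0^1P(\tau)F(x(\tau),\tau)\,d\tau+o(h).
$$

The chain rule completes the proof. ∎

## 5. Conclusions

Under Tube Regularity, and for an objective differentiable at the terminal state, the switch point formula follows from the single estimate (2.4). The integrating factor removes the linear part of the perturbed equation. What remains has a Jacobian that is small except on a short set of times, so the first iterate of the fixed point map contains the whole first-order change in the state. The derivatives with respect to the switch points, the initial costate, and the terminal time are read off from this iterate.

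## References

[1] M. Aghaee and W. W. Hager, *The switch point algorithm*, SIAM J. Control Optim., 59 (2021), pp. 2570–2593; arXiv:2011.10022.

[2] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, New York, 1955.

[3] A. V. Dmitruk and N. P. Osmolovskii, *On the proof of Pontryagin's maximum principle by means of needle variations*, arXiv:1412.2363.

[4] M. Egerstedt, Y. Wardi, and H. Axelsson, *Transition-time optimization for switched-mode dynamical systems*, IEEE Trans. Automat. Control, 51 (2006), pp. 110–115.

[5] W. W. Hager, *Extension of switch point algorithm to boundary-value problems*, arXiv:2307.09722.

[6] J. K. Hale, *Ordinary Differential Equations*, Wiley-Interscience, New York, 1969. (Background on the contraction and variation of constants arguments recalled in Section 1.)

[7] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

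[8] J. W. Robbin, *On the existence theorem for differential equations*, Proc. Amer. Math. Soc., 19 (1968), pp. 1005–1006.

[9] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimum systems, I*, Automat. Remote Control, 20 (1959), pp. 1288–1302.

[10] F. Rüffler and F. M. Hante, *Optimal switching for hybrid semilinear evolutions*, arXiv:1605.05153.
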